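# GROWTH OF THE RESIDUAL IN THE METHOD OF SUCCESSIVE PROJECTION: THE DEPENDENCE ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

The distance from an iterate of the method of successive projection to the remotest of the given convex sets need not decrease. This note shows that, when one always projects onto a remotest set in $d$-dimensional Euclidean space, the largest factor by which this distance can grow is $e^{\Theta(d)}$. Exponential growth occurs already for sparse linear equations, and also for four subspaces. For intersecting sets and $d\ge2$, the worst residual after $n$ steps, relative to the initial distance from the intersection, is of order $n^{-1/2}e^{\Theta(\min\{d,\log n\})}$. The exponent $1/4$ that holds in Hilbert space is approached arbitrarily closely in dimension proportional to $\log n$.

Let $A_i$, $i\in I$, be nonempty closed convex subsets of a real Hilbert space $H$ with distance $\rho$, and let $R$ be their intersection. We call
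$$r(x)=\sup_{i\in I}\rho(x,A_i)$$
the **residual** at $x$. We assume that it is finite, as it is whenever $R\ne\emptyset$. The function $r$ is convex and 1-Lipschitz.

Throughout, $x_{n+1}$ is the projection of $x_n$ onto one of the sets, and
$$r_n=r(x_n),\qquad s_n=\|x_{n+1}-x_n\|,\qquad D=\rho(x_0,R).$$
The sequence follows the **remotest-set rule** if $s_n=r_n$ for all $n$; ties may be broken in any way.

For $R\neq\emptyset$, Bregman [1] proved weak convergence under this and several other rules, and noted that in Euclidean space the convergence is in norm. We ask how much more a finite dimension gives. Two lemmas will be needed.

**Lemma 1.** *For every $u\in H$,*
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-s_n^2+2s_n\,r(u).\tag{1}$$

**Proof.** Let $z$ be the projection of $u$ onto the set used at step $n$. Then $(x_n-x_{n+1},x_{n+1}-z)\ge0$, so $(x_n-x_{n+1},x_{n+1}-u)\ge-s_nr(u)$. Now expand $\|x_n-u\|^2$. ∎

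**Corollary 1.** $r_{n+l}\le(1+\sqrt l\,)\,r_n$.

Indeed, by (1) each step increases the squared distance from $x_n$ by at most $r_n^2$.

**Corollary 2.** *If $R\ne\emptyset$, then $\rho(x_n,R)$ does not increase and $\sum s_n^2\le D^2$.*

**Lemma 2.** *Let $y_0,\dots,y_q$ be distinct points of $\mathbb R^d$ such that $\|y_{j+1}-y_i\|\le\|y_j-y_i\|$ whenever $i<j<q$. Then $q\le13d$.*

The linear bound for such self-approaching sequences is due to Conroy, Daneshvaramoli, Musco, Musco and Spalding-Jamieson [2], who obtain the constant 8. For completeness we prove the version stated. We estimate the Gram matrix of the steps, as in [2], using weighted reference points in the manner of Zamani and Glineur [3].

**Proof.** Write $y_{j+1}-y_j=\ell_je_j$ with $\ell_j>0$ and $\|e_j\|=1$. The hypothesis says that
$$a_{ij}:=(y_i-y_j,e_j)-\ell_j/2\ge0\qquad(i<j<q).$$
In particular, $\ell_{i+1}\le2\ell_i$. Fix $i$, put $b_i=c_i=1$, and for $j>i$ put
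$$b_j=a_{ij}/\ell_j,\qquad c_j=b_i+\dots+b_j,\qquad Z_j=\sum_{k=i}^{j-1}b_k(y_k-y_j).$$
Then $Z_{j+1}=Z_j-c_j\ell_je_j$ and $(Z_j,e_j)\ge c_{j-1}\ell_j/2+a_{ij}$. Therefore
$$\|Z_j\|^2-\|Z_{j+1}\|^2\ge c_j\ell_j(2a_{ij}-b_j\ell_j)=c_j\ell_ja_{ij}\ge(1+b_j)\ell_ja_{ij}.$$
Since $\|Z_{i+1}\|=\ell_i$, summation gives
$$\sum_{j>i}(a_{ij}^2+\ell_ja_{ij})\le\ell_i^2.\tag{2}$$

Now $\ell_i(e_i,e_{i+1})=-a_{i,i+1}-\ell_{i+1}/2$. For $j>i+1$ we have $\ell_i(e_i,e_j)=a_{i+1,j}-a_{ij}$, whose square is at most $a_{i+1,j}^2+a_{ij}^2$. Applying (2) to $i$ and $i+1$, we get
$$\ell_i^2\sum_{j>i}(e_i,e_j)^2\le\ell_i^2+\tfrac54\ell_{i+1}^2\le6\ell_i^2\qquad(i<q-1).$$
The Gram matrix of $e_0,\dots,e_{q-1}$ thus has trace $q$, rank at most $d$, and sum of squared entries at most $13q$. Hence $q^2\le13qd$. ∎

**1.** We begin with the upper bound. Suppose that for some integer $p\ge1$ and some $\kappa\ge1$,
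$$r_n\le\kappa\,(s_n+\dots+s_{n+p-1})\quad\text{for all }n.\tag{3}$$

Condition (3) covers the following rules from [1]. Let $I$ be a union of $p$ blocks, visited cyclically. In the current block one chooses a remotest set. Alternatively, if the block consists of inequalities $(f_i,x)\le a_i$ whose norms $\|f_i\|>0$ differ by a factor of at most $\kappa$, one may choose an inequality maximizing $(f_i,x)-a_i$.

To verify (3), fix $i$. A block containing $i$ is visited at some step $k$ with $n\le k<n+p$, and then
$$\rho(x_n,A_i)\le s_n+\dots+s_{k-1}+\kappa s_k.$$
The remotest-set rule has $p=\kappa=1$. The cyclic rule corresponds to blocks of one set each.

**Theorem 1.** *Let $\dim H=d<\infty$, let (3) hold, and put $K=(4\kappa p^{3/2})^{13d+1}$. Then, whether or not the sets intersect,*
$$r_m\le Kr_n\quad\text{for all }m\ge n.\tag{4}$$
*If $R\neq\emptyset$, then*
$$r_n\le\frac{K\kappa p\,D}{\sqrt{n+1}}\qquad\text{and}\qquad r_n=o(n^{-1/2}).\tag{5}$$

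**Proof.** It suffices to prove (4) for $n=0$ and $r_0>0$. Put $w_k=x_{kp}$, $L=2\sqrt p$ and $\Lambda=2\kappa p$. By Corollary 1, the residual grows by a factor of at most $L$ over any $p$ or fewer steps.

Let $S$ be the sum of the $p$ step lengths between $w_k$ and $w_{k+1}$. By (3), $S\ge r(w_k)/\kappa$. By (1) and the Cauchy–Schwarz inequality,
$$\|w_{k+1}-u\|^2\le\|w_k-u\|^2-S\,\bigl(S/p-2r(u)\bigr).$$
Consequently,
$$\|w_{k+1}-u\|\le\|w_k-u\|\quad\text{whenever }r(w_k)\ge\Lambda r(u).\tag{6}$$

Let $N=\lfloor m/p\rfloor$. We choose indices $k_j\le N$ and points $y_j=w_{k_j}$, starting with $k_0=0$. If $r(w_N)\le\Lambda r(y_j)$, we stop and put $q=j$. Otherwise let $k_{j+1}$ be the least index such that
$$r(w_k)>\Lambda r(y_j)\quad\text{for all }k_{j+1}\le k\le N.$$
Then $k_{j+1}>k_j$, and minimality gives $r(w_{k_{j+1}-1})\le\Lambda r(y_j)$. Hence
$$\Lambda r(y_j)<r(y_{j+1})\le L\Lambda r(y_j).$$

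If $i<j$ and $k_j\le k\le N$, then $r(w_k)>\Lambda r(y_i)$. By (6), the points $y_j$ therefore satisfy the hypothesis of Lemma 2, and $q\le13d$. It follows that
$$r_m\le L\,r(w_N)\le L\Lambda\, r(y_q)\le(L\Lambda)^{13d+1}r_0,$$
which is (4).

If $R\ne\emptyset$, then (3) and Corollary 2 give $\sum r_k^2\le\kappa^2p^2D^2$. Summing $r_n^2\le K^2r_k^2$ over $0\le k\le n$ gives the first part of (5). Summing over $n/2\le k\le n$ gives the second. ∎

The closest earlier result is that of Beretta, Cesari, Colomboni and Paudice [4]. For the subgradient method with constant stepsize $\eta$ and a 1-Lipschitz convex objective on $\mathbb R^d$, they show that the last value exceeds the best one by at most $d\eta$. The selection of last crossings of successive levels is their idea. The difference is that the steps of a projection method lengthen as the residual grows, so the losses multiply.

For cyclic projections in Hilbert space, Reich and Zalas [5] proved $r_n=o(n^{-1/4})$ for intersecting convex sets and $r_n=o(n^{-1/2})$ for subspaces.

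**2.** We now show that for the remotest-set rule the constant in (4) must be exponential in $d$.

Let $e_1,\dots,e_{q+1},\zeta_1,\dots,\zeta_q$ be orthonormal, and put $u_j=(e_j+e_{j+1})/\sqrt2$. Let $H$ be the span of the $u_j$ and $\zeta_j$; its dimension is $2q$. Take $\mu\ge4$ and positive numbers $\sigma_j=(2\mu)^{j-1}\sigma_1$ with $\sigma_q\le1/4$. The two hyperplanes **of level $j$** are
$$H_j^\pm=\{x\in H:(f_j^\pm,x)=0\},\qquad f_j^\pm=\sigma_ju_j\pm\sqrt{1-\sigma_j^2}\,\zeta_j.\tag{7}$$
The $2q$ normals are linearly independent unit vectors. Put
$$W_j=\sigma_j(u_j,x),\qquad V_j=\sqrt{1-\sigma_j^2}\,(\zeta_j,x).$$
The distances from $x$ to $H_j^\pm$ are $|W_j\pm V_j|$, and the larger of them is $\Delta_j=|W_j|+|V_j|$.

Let $x_0$ be the projection of $\sqrt2e_1$ onto $H$. At this point $W_1=\sigma_1$, while all other $W_j$ and all $V_j$ vanish. Thus $r_0=\sigma_1$ and $D\le\sqrt2$.

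Projection onto $H_j^\pm$ subtracts $hf_j^\pm$, where $h=W_j\pm V_j$. Apart from $V_j$, it changes only
$$W_{j-1},\ W_j,\ W_{j+1},\quad\text{by}\quad-\frac{\sigma_j^2h}{4\mu},\ \ -\sigma_j^2h,\ \ -\mu\sigma_j^2h,\tag{8}$$
respectively. If initially $V_j=0$, the first projection at level $j$ has $h=W_j$, and each subsequent alternating projection has $h=2W_j$. So $l\ge1$ alternating projections multiply $W_j$ by
$$\lambda_l=(1-\sigma_j^2)(1-2\sigma_j^2)^{l-1}.$$

**Theorem 2.** *For every $q\ge1$ and $\varepsilon>0$ the parameters can be chosen so that every remotest-set sequence for the $2q$ hyperplanes (7), starting at $x_0$, satisfies $r_m>(2^q-\varepsilon)r_0$ for some $m$.*

**Proof.** Put $\lambda_*=\mu/(\mu+2)\ge2/3$. We show by induction that level $j$ is first used at some step $n_j$, that only lower levels are used before this step, and that $B_j=r_{n_j}$ satisfies
$$B_j\ge(2\lambda_*)^{j-1}r_0.\tag{9}$$
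For $j=1$ we have $n_1=0$.

Assume the assertion for some $j<q$. At $x_{n_j}$ we have $V_j=0$ and $|W_j|=B_j$. Also $\Delta_i\le B_j$ for $i<j$, and $\Delta_i=0$ for $i>j$. Consecutive steps at level $j$ necessarily alternate between its two hyperplanes. After $l\ge1$ of them, (8) gives
$$\Delta_j=2\lambda_lB_j,\qquad\Delta_{j+1}=\mu(1-\lambda_l)B_j,$$
$$\Delta_i\le\tfrac{17}{16}B_j\quad(i<j),\qquad\Delta_i=0\quad(i>j+1).$$

A further step at level $j$ is possible only if $\lambda_l\ge\lambda_*$. Every value of $\lambda_l$ reached in this run is therefore at least $\frac78\lambda_*\ge\frac7{12}$. Hence $\Delta_j\ge\frac76B_j$, and no lower level can be chosen.

Since $\lambda_l\to0$, the run ends, and level $j+1$ is chosen next. At that moment $\lambda_l\le\lambda_*$, so
$$B_{j+1}\ge\mu(1-\lambda_*)B_j=2\lambda_*B_j.$$
This proves (9).

One step at level $q$ now gives $r_{n_q+1}\ge2(1-\sigma_q^2)(2\lambda_*)^{q-1}r_0$. It remains to take $\mu$ large and $\sigma_q$ small. ∎

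Stages of oscillation between nearly parallel faces, on geometrically decreasing time scales, also appear in the lower bound of [4]. There each stage adds a fixed amount to the error; here each stage almost doubles it.

The number of sets need not grow with the dimension. For $q\ge2$ consider the four subspaces
$$\bigcap_{j\text{ odd}}H_j^+,\qquad\bigcap_{j\text{ odd}}H_j^-,\qquad\bigcap_{j\text{ even}}H_j^+,\qquad\bigcap_{j\text{ even}}H_j^-.\tag{10}$$

**Theorem 3.** *Let $q\ge2$ and $\sigma_q=1/\mu$, with $\mu$ sufficiently large depending on $q$. Then every remotest-set sequence for the four subspaces (10), starting at $x_0$, satisfies $r_m>3^{q/2}r_0$ for some $m$.*

**Proof.** Rescale $x_0$ so that $r_0=W_1=1$. The symbols $O$ and $o$ refer to $\mu\to\infty$ with $q$ fixed. By Theorem 1, $r_n=O(1)$ uniformly in $n$.

Normals at different levels of the same parity are orthogonal. Hence projection onto a subspace (10) is the composition of the projections onto its hyperplanes, and the squared distances add.

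Define positive numbers $B_j$ by $B_1=1$ and $B_j^2=4\cdot3^{j-2}$ for $j\ge2$. Put $S_0=0$ and
$$S_j=B_j^2+B_{j-2}^2+\dots=(3^j-1)/2.$$
Then $B_{j+1}^2=4(S_j-S_{j-1})$.

Divide the process into **stages**, that is, maximal runs of steps using subspaces of one parity. The first stage is odd, and within a stage the two subspaces alternate. We claim that for $j\le q$ stage $j$ is reached, and that at its start:

(a) $V_k=0$ for $k\ge j$, $W_k=0$ for $k>j$, and $|W_k|=B_k+o(1)$ for $k\le j$;

(b) $V_k=\pm W_k+o(1)$ for $k<j$, with a sign depending only on the parity of $k$.

This holds for $j=1$. Assume it for some $j<q$. During stage $j$ the projections at levels $j+2,j+4,\dots$ do nothing. So after $l\ge1$ steps,
$$|W_{j+1}|=\mu(1-\lambda_l)(B_j+o(1)).$$
The left side does not exceed the residual, which is $O(1)$. Since $\lambda_l\le e^{-l\sigma_j^2}$, we get $l\sigma_j^2=O(1/\mu)$. In particular, the stage is finite.

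By (8), one step changes each of $W_1,\dots,W_j$ by $O(\sigma_j^2)$. These quantities therefore change by $o(1)$ over the whole stage. The $V_k$ of the other parity do not change. For the parity of $j$, after each step we have $V_k=\pm W_k$ with a common sign.

It follows that after each step of the stage, the squared distance to the other subspace of the same parity is
$$4S_j+o(1),$$
while the squared distance to the farther subspace of the opposite parity is
$$4S_{j-1}+W_{j+1}^2+o(1).$$
The stage can end only when the second quantity is at least the first. It can continue only when the second is at most the first. Moreover, $W_{j+1}$ starts at zero and changes by $O(\mu\sigma_j^2)=o(1)$ per step. Thus at the end of the stage $W_{j+1}^2=B_{j+1}^2+o(1)$, which proves (a) and (b) for $j+1$.

After the first step of stage $q$, the squared residual is at least $4S_q+o(1)=2(3^q-1)+o(1)$. This exceeds $3^q$ for large $\mu$. ∎

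**3.** We next let the dimension grow logarithmically with the number of steps.

**Theorem 4.** *For every $\beta\in(0,1/4)$ there are $c,C>0$ with the following property. For each $n\ge2$ there exist $n+1$ half-spaces with a common point, in a space of dimension at most $C\log n$, and a point $x_0\notin R$ from which the remotest-set rule gives*
$$r_n\ge c\,n^{\beta-1/2}D.$$
*The remotest set is unique at each of $x_0,\dots,x_n$.*

**Proof.** The iterates will drift along a curve while oscillating in directions orthogonal to it.

Fix $\gamma\in(4\beta,1)$ and $a>1$ with $a^2<2-\gamma$. Let $m$ be a large integer depending only on $\beta,\gamma,a$, and put
$$\delta=1/m,\qquad t_0=m^2,\qquad T=t_0+n+1,\qquad N=3T.$$
The constants in $O(\cdot)$ below depend only on $\beta,\gamma,a$.

*The curve.* We use the inequality [6, Theorem 341]
$$\int_0^\infty\!\!\int_0^\infty\frac{|f(u)g(v)|}{\max(u,v)}\,du\,dv\le4\|f\|_{L^2}\|g\|_{L^2}.$$
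Since $\gamma>4\beta$, it shows that
$$\langle f,g\rangle=\gamma\int_0^Nfg\,du-\beta\int_0^N\!\!\int_0^N\frac{f(u)g(v)}{\max(u,v)}\,du\,dv$$
is an inner product on $L^2(0,N)$, equivalent to the usual one uniformly in $N$. We work with this inner product.

Let $Y_*$ represent the functional $f\mapsto N^{-\beta}\int_0^Nf$. For $0<\tau\le N$ put
$$Y(\tau)=Y_*-u^{-\beta}\mathbf 1_{(\tau,N)}(u).$$
Then $\|Y(\tau)\|=O(N^{1/2-\beta})$. Direct integration gives $\langle f,Y(\tau)\rangle=\int_0^Nf(u)k(u,\tau)\,du$, where
$$k(u,\tau)=\begin{cases}\tau^{-\beta},&u<\tau,\\[2pt](1-\gamma)u^{-\beta}+\dfrac\beta u\displaystyle\int_\tau^uv^{-\beta}dv,&u>\tau.\end{cases}\tag{11}$$
In both cases $k(u,\tau)\le\tau^{-\beta}$, because $\beta<\gamma$.

Take the grid $\theta_j=e^{j\delta^2}$, $j\ge0$. Let $y(t)$, $t_0\le t\le T$, be obtained by linear interpolation between the values
$$\bar Y_j=\frac1m\bigl(Y(\theta_j)+\dots+Y(\theta_{j+m-1})\bigr)\quad\text{at }t=\theta_j.$$
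Only grid points below $N$ are involved, so the curve lies in a subspace of dimension at most $1+m^2\log N$.

For $\theta_j<t<\theta_{j+1}$, the derivative of the curve is the nonnegative function
$$y'(t)=\frac{u^{-\beta}\mathbf 1_{(\theta_j,\theta_{j+m})}(u)}{m(\theta_{j+1}-\theta_j)}.$$
Its support consists of $m$ grid cells, all within a factor $e^\delta$ of $t$. Its integral over each cell is $(1+O(\delta))t^{-\beta}/m$. Also, $y(\tau)$ is a convex combination of vectors $Y(\theta_i)$ with $\theta_i$ within a factor $e^\delta$ of $\tau$. Using $t\ge\delta^{-2}$, we obtain
$$\|y'(t)\|^2=O\Bigl(\frac{t^{-2\beta}}{\delta t}\Bigr)=O(\delta)\,t^{-2\beta},\qquad\langle y'(t),y(\tau)\rangle\le(1+O(\delta))(t\tau)^{-\beta}.\tag{12}$$

Now let $|t-\tau|\le1$. Then $|\log(t/\tau)|\le\delta^2$, so $y(\tau)$ is a convex combination of vectors $\bar Y_i$ with $|i-j|\le2$. Consider the $m^2$ pairs formed by a cell of the support of $y'(t)$ and a grid point occurring in $\bar Y_i$. In a fraction $\frac12+O(\delta)$ of these pairs the cell lies to the left of the point. In the others it lies to the right. The two cases of (11) therefore give
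$$\langle y'(t),y(\tau)\rangle\ge\bigl(1-\gamma/2-O(\delta)\bigr)t^{-2\beta}.\tag{13}$$

*The half-spaces.* For integers $t_0\le t\le T$ choose unit vectors $\xi_t$ whose pairwise inner products are at most $\delta$ in absolute value. Such vectors exist in dimension $\lfloor4m^2\log N\rfloor+1$: take independent normalized random sign vectors, and apply Hoeffding's inequality and the union bound. In the orthogonal sum of this space and the span of the curve, put
$$X_t=y(t)+\frac a{\sqrt2}\,t^{-\beta}\xi_t.$$
For $t_0<t\le T$ define
$$g_t=X_t-X_{t-1},\qquad A_t=\{x:(g_t,x-X_{t-1})\le0\}.$$

Since $y(t)-y(t-1)=\int_{t-1}^ty'$, formulas (12) and (13) give
$$\|g_t\|=(a+O(\delta))\,t^{-\beta},$$
$$(g_t,X_{t-1})\ge\bigl(1-\gamma/2-a^2/2-O(\delta)\bigr)t^{-2\beta},$$
$$(g_t,X_\tau)\le(1+O(\delta))(t\tau)^{-\beta}\qquad(\tau\ne t).$$
For small $\delta$ the second right-hand side is positive, so every $A_t$ contains $0$.

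The projection of $X_\tau$ onto $A_\tau$ is $X_{\tau-1}$, at distance $\|g_\tau\|$. Since $a>1$, for $t\ne\tau$ and small $\delta$ we have
$$\rho(X_\tau,A_t)\le\bigl(a^{-1}+O(\delta)\bigr)\tau^{-\beta}<\|g_\tau\|.$$
So $A_\tau$ is the unique remotest set from $X_\tau$.

Starting at $x_0=X_T$, the method thus gives $x_n=X_{t_0+1}$. Hence $r_n=\|g_{t_0+1}\|$ is bounded below by a positive constant independent of $n$. On the other hand, $D\le\|X_T\|=O(N^{1/2-\beta})$. The dimension is $O(m^2\log N)$, with $m$ fixed. ∎

**4.** These results give the guaranteed accuracy after $n$ steps. Denote by $E(n,d)$ the supremum of $r_n/D$ over all families of closed convex sets in $\mathbb R^d$ with $R\neq\emptyset$ and all remotest-set sequences with $x_0\notin R$.

**Theorem 5.** *For $n,d\ge2$,*
$$\tfrac19\min\{(4/3)^{d/2},\,n^{1/15}\}\ \le\ \sqrt n\,E(n,d)\ \le\ \min\{4^{13d+1},\,\sqrt2\,n^{1/4}\}.\tag{14}$$
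*For $d=d(n)\ge2$ and $n\to\infty$:*

*(i) $E(n,d)=O(n^{-1/2})$ if and only if $d$ is bounded;*

*(ii) $E(n,d)=n^{-1/2+o(1)}$ if and only if $d=o(\log n)$;*

*(iii) $E(n,d)=n^{-1/4+o(1)}$ if $d/\log n\to\infty$.*

**Proof.** The quantity $E(n,d)$ does not decrease with $d$, since the sets may be replaced by cylinders over them. It does not increase with $n$, since by Corollary 2 any iterate may be taken as a new starting point.

In (7) take $\mu=4$ and $\sigma_1=1/(4\sqrt n)$. Let $q$ be the largest integer with $2q\le d$ and $8^{q-1}\le\sqrt n$. At level 1, for $l\le n$, we have $\lambda_l\ge1-2l\sigma_1^2\ge7/8>\lambda_*$. Thus $r_n\ge\sigma_1$, and $n_q>n$ if $q\ge2$. By (9),
$$E(n,d)\ge\frac{(4/3)^{q-1}}{4\sqrt{2n}}.$$
This yields the lower bound in (14), because $q-1\ge\min\{d/2,\log_{64}n\}-3/2$ and $\log_{64}(4/3)>1/15$.

The first upper bound is (5). For the second, let $z_0$ be the projection of $x_0$ onto $R$, and let $h_0=0$. Put $\nu_k=4(n-k)+1$ and $\omega_k=1-1/\nu_k$, and for $k<n$ define
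$$z_{k+1}=\omega_kz_k+x_k/\nu_k,\qquad h_{k+1}=\omega_kh_k+r_k/\nu_k.$$
Convexity gives $r(z_k)\le h_k$. From (1) and the definition of $h_{k+1}$,
$$\|x_{k+1}-z_{k+1}\|^2\le\omega_k^2\|x_k-z_k\|^2-r_k^2+2r_kh_{k+1},$$
$$\nu_kh_{k+1}^2\le\omega_k^2\nu_kh_k^2+2r_kh_{k+1}.$$
So $\Phi_k=\|x_k-z_k\|^2+\nu_kh_k^2$ satisfies
$$\Phi_{k+1}\le\omega_k^2\Phi_k-(r_k-2h_{k+1})^2.$$
Since $\Phi_0=D^2$, $\nu_n=1$ and $(1+\frac1{4j})^4\ge1+\frac1j$, we conclude that
$$r_n\le\|x_n-z_n\|+h_n\le\sqrt{2\Phi_n}\le\sqrt2\,D\prod_{j=1}^n\frac{4j}{4j+1}\le\frac{\sqrt2\,D}{(n+1)^{1/4}}.$$

Assertions (i) and (ii) follow from (14). Assertion (iii) follows from (14) and Theorem 4. ∎

The remotest-set rule is the subgradient method for $r$ with Polyak's stepsize and unit subgradients. With no restriction on the dimension, the order $n^{-1/4}$ for the last iterate of that method was found by Zamani and Glineur [7]. The second upper bound in (14) is therefore known, and our derivation of it follows the technique of [3]. What is new in Theorem 5 is the role of the dimension. No fixed dimension produces this slowdown, and dimension $C\log n$ comes arbitrarily close to it in the exponent.

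**Remark 1.** For the remotest-set rule in $\mathbb R^d$, the best constant in (4) lies between $2^{\lfloor d/2\rfloor}$ and $4^{13d+1}$. We have not determined its exact rate of growth. With two sets the residual never exceeds $2r_0$, since $r_1\le2r_0$ and $r_{n+1}\le s_n=r_n$ for $n\ge1$. With four sets the growth can be exponential, by Theorem 3. The case of three sets is not settled here, and we make no claim of sharpness for the cyclic rule.

**Remark 2.** For the rule of the most violated inequality, [1] assumes only that the norms $\|f_i\|$ are bounded above. This gives no uniform rate for $r_n/D$, even in $\mathbb R^3$. In the first two coordinates take (7) with $q=1$, written as four inequalities; the method never terminates on this system. Add the inequality $\varepsilon x^{(3)}\le0$ and start with $x^{(3)}=1$. For any $n$ and all small $\varepsilon>0$, this inequality is not used during the first $n$ steps. Then $r_n\ge1$, while $D\le\sqrt3$.

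We close with two applications.

**I. Sparse linear programs.** In [1] a linear program is solved by projecting onto its primal constraints, its dual constraints and an inequality between the two objective values. The procedure is recommended there for large sparse problems. Sparsity does not prevent exponential growth of the residual.

To see this, regard (7) as $4q$ inequalities in $\mathbb R^{2q+1}$, each with three nonzero coefficients. Translate them and $x_0$ by $(2,\dots,2)$. Take the zero objective, and start the dual variables at zero. The primal iterates stay within $\sqrt2$ of $(2,\dots,2)$, so they remain positive, and the dual variables never move. Only the translated inequalities are ever violated. By Theorem 2, the remotest-set rule can then multiply the residual by a factor arbitrarily close to $2^q$. The same holds for the rule of the most violated inequality, since these inequalities have unit normals.

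**II. Inconsistent systems.** Errors in the data may make $R$ empty. For the remotest-set rule in $\mathbb R^d$ we still have
$$\limsup_{n\to\infty}r_n\le2\cdot4^{13d+1}\inf_ur(u).$$
Indeed, suppose that $r_n\ge2r(u)+\eta$ for some $\eta>0$ and all large $n$. By (1), $\|x_n-u\|^2$ would then fall by at least $\eta^2$ at every such step, which is impossible. So $\liminf r_n\le2r(u)$, and (4) applies.

For linear equations, Haddock and Needell [8] analyze this method up to the moment when the residual first reaches a multiple of the noise level, and propose stopping there. Inequality (4) controls all later residuals as well, with a factor independent of the number of equations and of their conditioning.
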